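# The Exact Label Complexity of Minimax Regret for Online Prediction with Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels a forecaster must collect to keep the minimax regret $(1+o(1))\sqrt{n\ln N/2}$ when it predicts $n$ binary outcomes with $N$ experts. Castro, Hellström and van Erven showed that it is essentially enough to request each label with probability $4x(1-x)$, where $x$ is the weighted fraction of experts predicting 1. We determine how far any forecaster can improve on this, when $N$ is large and the regret guarantee must hold against adaptive environments.

Suppose the labels are fair coins and each expert independently predicts 1 with probability $x_t$ in round $t$. Then the optimal number of labels is, up to $o(n)$, the sum of the squared slopes of the least concave majorant of $T\mapsto\sum_{t\le T}2\sqrt{x_t(1-x_t)}$. Thus the rule $4x(1-x)$ is optimal, including its constant, when disagreement never increases. When disagreement fluctuates, the optimal fraction of labels can be the square of the fraction this rule collects. We also find the sharp logarithmic price of not knowing the $x_t$ in advance. Finally, we show that in the threshold problem where simulations suggested that the rule attains active learning rates, it never beats the passive rate.

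## 1 Introduction

In prediction with expert advice, a forecaster guesses $n$ binary labels, one at a time, after hearing from $N$ experts. If it sees every label afterwards, exponential weighting keeps its expected regret below $\sqrt{n\ln N/2}$, and this constant cannot be improved for large $n$ and $N$ (Littlestone and Warmuth, 1994; Cesa-Bianchi et al., 1997). Castro, Hellström and van Erven (2023), CHE below, found that the same bound survives when labels are skipped. If a weighted fraction $A$ of the experts predicts 1, their forecaster requests the label with probability roughly $4A(1-A)$. We call this the *variance rule*.

CHE derive the rule from the smallest probability for which one step of their induction goes through. This leaves open whether $4A(1-A)$ is a feature of the proof or of the problem, since another forecaster need not use importance weights, or any weights. They also report simulations suggesting that the rule attains the minimax rates of active learning, and leave the theory of this connection open.

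Our main contribution is a lower bound with the sharp constant for arbitrary forecasters (Theorem 1). It shows that the variance term in the analysis of importance weighting is paid by every method. From it we obtain the exact label complexity of each pattern of disagreement among random experts (Theorem 2). If a constant fraction $x$ of the experts dissents, a fraction $4x(1-x)$ of the labels is necessary. If the experts split evenly in every $m$th round and agree otherwise, the variance rule collects a fraction $1/m$ of the labels, while the optimum is $1/m^2$.

A one-line change to the rule is optimal whenever the disagreement levels are i.i.d. (Theorem 3). No forecaster is optimal for all patterns at once: over the patterns that need a fraction at least $\beta$ of the labels, the best competitive ratio is $(\frac14+o(1))\ln(1/\beta)$ (Theorems 4 and 5). Lastly, we prove that the variance rule is limited to the passive rate in the experiment of CHE (Theorem 6).

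We now turn to related work. Label-efficient prediction goes back to Helmbold and Panizza (1997). Cesa-Bianchi et al. (2005) showed that the minimax regret with $m$ labels is of order $n\sqrt{\ln N/m}$. Their lower bound is the closest predecessor of ours, and it also hides one good expert among random ones. However, it concerns a worst-case label budget and loses a constant factor, so it cannot identify the sampling rate needed at a given level of disagreement. Karimi et al. (2021) sampled in proportion to the variance before CHE, with a larger constant in the regret, and van der Hoeven et al. (2022) use a variance-dependent rule for strongly convex losses. Huang et al. (2022) obtain active learning rates on i.i.d. streams, without an adversarial guarantee.

Several of our tools are borrowed. Sampling in proportion to a standard deviation is due to Neyman (1934); see Zrnic and Candès (2024) for its use in label collection. The truncated second moment method is standard in signal detection (Ingster and Suslina, 2003). Staircase and water-filling solutions of problems with prefix constraints are known from isotonic regression, speed scaling and energy harvesting (Ayer et al., 1955; Yao et al., 1995; Ozel et al., 2011). Prices that rise with a water level are common in online allocation (for instance, Devanur and Jain, 2012).

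## 2 Setting

Each round $t\in[n]$ proceeds as follows.

- The environment picks advice $f_t=(f_{i,t})_{i\in[N]}\in\{0,1\}^N$ and a label $y_t\in\{0,1\}$, and shows $f_t$.
- The forecaster picks a prediction $\hat y_t\in\{0,1\}$ and a query indicator $Z_t\in\{0,1\}$. It sees $y_t$ only if $Z_t=1$.
- The forecaster loses $\mathbf 1\{\hat y_t\ne y_t\}$, and expert $i$ loses $\ell_{i,t}=\mathbf 1\{f_{i,t}\ne y_t\}$.

Let $\mathcal H_t$ be the history $(f_j,\hat y_j,Z_j,Z_jy_j)_{j\le t}$. A forecaster is any family of conditional laws of $(\hat y_t,Z_t)$ given $(\mathcal H_{t-1},f_t)$. This covers private randomness, which can be integrated out. The environment may randomize and may react to all earlier rounds. It is *oblivious* if it ignores the forecaster's actions.

Write $L_t$ and $L_{i,t}$ for the cumulative losses, and $S_t=\sum_{j\le t}Z_j$ for the number of labels collected. The worst-case regret is
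$$\mathcal R_n=\sup_{\text{environments}}\ \max_{i\in[N]}\ \mathbb E[L_n-L_{i,n}].$$
CHE place the maximum inside the expectation. This can only increase the regret, so our lower bounds apply to their definition too. The two worst-case values coincide over oblivious environments.

Limits are taken along any sequence with $N\to\infty$ and $n/\ln N\to\infty$. A sequence of forecasters is *minimax* if $\mathcal R_n\le(1+o(1))\sqrt{n\ln N/2}$. We use the convention $0/0=0$.

### 2.1 Exponentially weighted forecasters

Throughout, $\eta=\sqrt{8\ln N/n}$, and we assume $\eta\le1$. An exponentially weighted forecaster starts from uniform weights and computes the vote $A_t=\sum_iw_{i,t-1}f_{i,t}$. It draws $\hat y_t\sim\mathrm{Ber}(A_t)$ and $Z_t\sim\mathrm{Ber}(q_t)$ independently, where $q_t>0$ may depend on $(\mathcal H_{t-1},f_t)$. It then sets
$$\tilde L_{i,t}=\sum_{j\le t}\frac{\ell_{i,j}Z_j}{q_j},\qquad W_t=\frac1N\sum_ie^{-\eta\tilde L_{i,t}},\qquad w_{i,t}=\frac{e^{-\eta\tilde L_{i,t}}}{NW_t}.$$

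Let $a_t=\sum_iw_{i,t-1}\ell_{i,t}\in\{A_t,1-A_t\}$ be its conditional expected loss. Define
$$\psi_a(z)=az+\ln(1-a+ae^{-z}),\qquad \Gamma_t=\frac{q_t}{\eta}\,\psi_{a_t}(\eta/q_t).$$
Averaging over $Z_t$ gives
$$\mathbb E[\ln W_t-\ln W_{t-1}]=\eta\,\mathbb E[\Gamma_t-a_t].\tag{1}$$

With $c_\eta=1-\eta/3$, we measure disagreement by $d_t$ and describe a sampling rule by $\pi_t\in[0,1]$, where
$$d_t=\min\Big\{1,\sqrt{4A_t(1-A_t)/c_\eta}\Big\},\qquad q_t=c_\eta\pi_t+\eta/3.\tag{2}$$
The variance rule $q_t=\min\{4A_t(1-A_t)+\eta/3,1\}$ of CHE is exactly $\pi_t=d_t^2$. The following routine extension of their guarantee lets us move sampling effort between rounds.

**Lemma 1.** *If $\sum_{t\le n}d_t^2/\pi_t\le n$ on every play of the game, then $\mathcal R_n\le\sqrt{n\ln N/2}$.*

*Proof.* If $d_t=0$, then $\Gamma_t=0$. If $0<d_t<1$, Bernstein's bound $\psi_a(z)\le a(1-a)z^2/(2-2z/3)$, valid for $0<z<3$, gives $\Gamma_t\le\eta d_t^2/(8\pi_t)$. If $d_t=1$, the same inequality follows from Hoeffding's bound $\psi_a(z)\le z^2/8$ and $q_t\ge\pi_t$. The loss estimates are unbiased, so $\mathbb E\ln W_n\ge-\ln N-\eta\,\mathbb EL_{i,n}$. Summing (1) yields $\mathbb E[L_n-L_{i,n}]\le\ln N/\eta+n\eta/8=\sqrt{n\ln N/2}$. ∎

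### 2.2 Disagreement profiles

A *profile* is a vector $x\in[0,1]^n$. In the environment $\mathbb P_x$, the variables $f_{i,t}\sim\mathrm{Ber}(x_t)$ and $y_t\sim\mathrm{Ber}(1/2)$ are all independent. We write
$$\sigma_t=2\sqrt{x_t(1-x_t)},\qquad \bar q_t=\mathbb P_x(Z_t=1).$$
For a given forecaster, $\bar q_t$ depends only on $x_1,\dots,x_t$. For an exponentially weighted forecaster, $\mathbb E_x[A_t\mid\mathcal H_{t-1}]=x_t$, so Jensen's inequality gives
$$\mathbb E_x[d_t\mid\mathcal H_{t-1}]^2\le\mathbb E_x[d_t^2\mid\mathcal H_{t-1}]\le\sigma_t^2/c_\eta.\tag{3}$$
In particular, the variance rule satisfies $\mathbb E_xS_n\le\sum_t\sigma_t^2+\eta n/3$.

## 3 A regret lower bound for arbitrary forecasters

Our first result is a converse to Lemma 1.

**Theorem 1.** *Fix $\varepsilon>0$. Uniformly over all forecasters and all profiles,*
$$\mathcal R_n\ \ge\ \sqrt{\frac{\ln N}{2}\sum_{t=1}^n\frac{\sigma_t^2}{\bar q_t+\varepsilon}}\ -\ o\big(\sqrt{n\ln N}\big).$$

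The proof is in Appendix A. The environment secretly correlates the labels with one expert, and does so more strongly in rounds where a query is unlikely. Until the collected labels carry almost $\ln N$ nats of information, the forecaster behaves as it does under $\mathbb P_x$, and the hidden expert's whole advantage becomes regret. The main obstacle is that a query may depend on the advice of all $N$ experts. Bessel's inequality shows that it cannot be correlated with many of them.

For minimax forecasters, Theorem 1 gives a constraint at every time $T$. Replace $x_{T+1},\dots,x_n$ by $1/2$. This leaves $\bar q_1,\dots,\bar q_T$ unchanged and makes each later summand at least $1/(1+\varepsilon)$. The full sum is at most $n+o(n)$, so uniformly in $x$ and $T$,
$$\sum_{t\le T}\frac{\sigma_t^2}{\bar q_t+\varepsilon}\le T+\varepsilon n+o(n).\tag{4}$$
In effect, a minimax forecaster earns one unit of variance per round, which it can save but cannot borrow. The variance rule never saves.

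## 4 Label complexity

For $v\in[0,1]^n$, let $\lambda=\lambda(v)$ be the slopes of the least concave majorant of $T\mapsto\sum_{t\le T}v_t$ on $\{0,\dots,n\}$. Equivalently, $\lambda\in[0,1]^n$ is the nonincreasing vector with
$$\sum_{t\le T}v_t\le\sum_{t\le T}\lambda_t\ \text{ for all }T,\quad\text{with equality if }T=n\text{ or }\lambda_T>\lambda_{T+1}.\tag{5}$$

**Definition 1.** The *energy* of $v$ is $\mathcal E(v)=\sum_t\lambda_t^2$.

We often use summation by parts. If $u_1\ge\dots\ge u_n\ge u_{n+1}=0$, then
$$\sum_tu_tz_t=\sum_T(u_T-u_{T+1})\sum_{t\le T}z_t\ \le\ u_1\max_{0\le T\le n}\sum_{t\le T}z_t.\tag{6}$$
Together with (5), this gives $\sum_tu_tv_t\le\sum_tu_t\lambda_t$, with equality for $u=\lambda$. Consequently,
$$\mathcal E(v)=\sum_t\lambda_tv_t=\max_{1\ge u_1\ge\dots\ge u_n\ge0}\sum_t(2u_tv_t-u_t^2),\qquad \frac1n\Big(\sum_tv_t\Big)^2\le\mathcal E(v)\le\sum_tv_t^2.\tag{7}$$

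We can now state the main result.

**Theorem 2.**

*(a) Every minimax sequence of forecasters satisfies $\mathbb E_xS_n\ge\mathcal E(\sigma)-o(n)$, uniformly over profiles $x$.*

*(b) For every profile $x$, there is an exponentially weighted forecaster with $\mathcal R_n\le\sqrt{n\ln N/2}$ and $\mathbb E_xS_n\le\mathcal E(\sigma)+\eta n+2n^{3/4}$.*

*Proof of (a).* Let $\lambda=\lambda(\sigma)$ and $p_t=\bar q_t+\varepsilon$. By the AM–GM inequality,
$$p_t\ge2\lambda_t\sigma_t-\lambda_t^2-\lambda_t^2\big(\sigma_t^2/p_t-1\big).$$
Sum over $t$. The first two terms give $\mathcal E(\sigma)$ by (7). The last is controlled by (4) and (6) with $u_t=\lambda_t^2$. Hence $\mathbb E_xS_n\ge\mathcal E(\sigma)-2\varepsilon n-o(n)$, and $\varepsilon$ is arbitrary. ∎

Part (b) is proved in Appendix B. Its forecaster samples at rate about $\sigma_t\lambda_t$ and raises the rate when its savings run out. Its regret bound holds in every environment, whether or not the profile is correct.

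Two examples locate the variance rule relative to the optimum.

**Nonincreasing disagreement.** If $\sigma$ is nonincreasing, then $\lambda=\sigma$ and $\mathcal E(\sigma)=\sum_t4x_t(1-x_t)$. The variance rule is therefore optimal up to $o(n)$ among all minimax forecasters, even those that know $x$.

**Intermittent disagreement.** Fix $m$, and let $x_t=1/2$ when $m$ divides $t$ and $x_t=0$ otherwise. Then $\lambda_1\le1/m$, so (7) gives $\mathcal E(\sigma)=n/m^2+o(n)$. The variance rule collects $n/m+o(n)$ labels in expectation. Indeed, unanimous rounds do not change its weights, so the other rounds evolve as under $x\equiv1/2$, where by (a) it skips only $o(n)$ labels in expectation.

### 4.1 One rule for all i.i.d. profiles

To remove the inefficiency in the second example, replace one factor $d_t$ of the variance rule by a moving average. With $\alpha=n^{-1/2}$ and $\nu_0=1$, use (2) with
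$$\nu_t=(1-\alpha)\nu_{t-1}+\alpha d_t,\qquad\pi_t=d_t\nu_t.$$

**Theorem 3.** *This forecaster has $\mathcal R_n\le\sqrt{n\ln N/2}$. If $x_1,\dots,x_n$ are i.i.d. from any law and $s=\mathbb E\sigma_1$, then*
$$\mathbb ES_n\le s^2n+2\sqrt n+\eta n/3,$$
*while every minimax sequence of forecasters has $\mathbb ES_n\ge s^2n-o(n)$.*

*Proof.* We have
$$\frac{d_t^2}{\pi_t}=\frac{d_t}{\nu_t}=1+\frac{1-\alpha}{\alpha}\Big(1-\frac{\nu_{t-1}}{\nu_t}\Big)\le1+\frac{1-\alpha}{\alpha}\ln\frac{\nu_t}{\nu_{t-1}}.$$
The logarithms sum to $\ln\nu_n\le0$, so Lemma 1 applies.

Put $s'=\min\{1,s/\sqrt{c_\eta}\}$. By (3), $\mathbb E[d_t\mid\mathcal H_{t-1}]\le s'$, and so $\mathbb E\nu_t\le s'+(1-\alpha)^t$. Thus
$$\mathbb E\pi_t\le\alpha+\mathbb E[d_t\nu_{t-1}]\le\alpha+s'^2+(1-\alpha)^{t-1}.$$
Summing and using (2) gives the upper bound. The lower bound follows from Theorem 2(a), (7) and Jensen's inequality. ∎

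### 4.2 Oblivious environments

The environment behind Theorem 1 reacts to past queries. The threshold $s^2n$ persists without this ability, in a weaker sense.

**Proposition 1.** *Suppose the regret is at most $(1+o(1))\sqrt{n\ln N/2}$ against oblivious environments, and the profiles satisfy $\frac1n\sum_t\sigma_t\to s>0$. Then, for every $u\in(0,1)$,*
$$\limsup\ \mathbb P_x\big(S_n\le u^2s^2n\big)\le u.$$

The proof is in Appendix A. Thus no budget below $s^2n$ by a constant factor can be respected with probability tending to one. Integrating the tail also gives $\mathbb E_xS_n\ge s^2n/3-o(n)$.

## 5 Label complexity without a known profile

We next give a forecaster whose label complexity is bounded, on every sequence, by the energy of the disagreement it observes. Fix $\gamma\in(0,1]$ and let
$$H(h)=\frac{\ln(1+h/\gamma)}{\ln(1+1/\gamma)}.$$
The *water-filling rule* keeps one column for each round. In round $t$, it opens an empty column, $h_{t,t-1}=0$, and pours a volume $d_t$ into the lowest columns. That is, it finds $z_t\in[0,d_t]$ with $\sum_{j\le t}(z_t-h_{j,t-1})_+=d_t$, and sets $h_{j,t}=\max\{h_{j,t-1},z_t\}$ for $j\le t$. It then uses (2) with
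$$b_t=\sum_{j\le t}\big(H(h_{j,t})-H(h_{j,t-1})\big),\qquad\pi_t=d_t^2/b_t.$$
One can read $H(h_{j,t})$ as the part of round $j$'s unit of variance that has been spent by time $t$.

**Theorem 4.** *The water-filling rule has $\pi_t\le1$ and $\mathcal R_n\le\sqrt{n\ln N/2}$. On every play of the game,*
$$\sum_t\pi_t\le\ln(1+1/\gamma)\Big(\tfrac12\,\mathcal E(d)+\gamma\sum_td_t\Big).\tag{8}$$

The logarithm and its constant are unavoidable. For $\beta\in(0,1)$, define
$$C(\beta)=\inf\ \limsup_{n\to\infty}\ \sup_{x:\ \mathcal E(\sigma)\ge\beta n}\frac{\mathbb E_xS_n}{\mathcal E(\sigma)},$$
where the infimum is over all minimax sequences of forecasters.

**Theorem 5.** *As $\beta\to0$, $C(\beta)=(\frac14+o(1))\ln(1/\beta)$. The water-filling rule with $\gamma=\sqrt\beta/\ln(1/\beta)$ attains this.*

Both theorems are proved in Appendix C. By the intermittent example, the corresponding ratio for the variance rule is at least $\beta^{-1/2}-1$.

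## 6 Threshold experts

The gap between $\sum_td_t^2$ and $\mathcal E(d)$ also changes statistical rates. Consider the experiment of CHE. For $\kappa>1$, the pairs $(X_t,y_t)$ are i.i.d., $X_t$ is uniform on $[0,1]$, and
$$\mathbb P(y_t=1\mid X_t)=\tfrac12+\tfrac12\operatorname{sign}\big(X_t-\tfrac12\big)\big|X_t-\tfrac12\big|^{\kappa-1}.$$
The number of experts $N$ is the smallest odd integer that is at least $\sqrt n$. The advice is $f_{i,t}=\mathbf 1\{X_t\ge\vartheta_i\}$, where $\vartheta_i=(i-1)/(N-1)$. Let $i^*$ be the expert with threshold $1/2$, and let $r(t)=\mathbb E[L_t-L_{i^*,t}]/t$.

With $m$ labels, the minimax excess risk for such problems is of order $m^{-\kappa/(2\kappa-1)}$ for passive learning and $m^{-\kappa/(2\kappa-2)}$ for active learning (Castro and Nowak, 2008). The simulations of CHE suggest that $r(t)$ follows the active rate as a function of $\mathbb ES_t$. The next theorem rules this out for every sampling rule that their analysis permits. Their condition $q_t\ge q^*(A_t,\eta)$, which includes the variance rule, says that $\Gamma_t\le\eta/8$ for both values of the label.

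**Theorem 6.** *There are $c,C>0$, depending only on $\kappa$, such that the following hold for all large $n$.*

*(a) Every exponentially weighted forecaster with $\Gamma_t\le\eta/8$ in all rounds satisfies $\mathbb ES_n\ge c\,(n/\ln n)^{1-1/(2\kappa)}$ and*
$$r(t)\ge c\,(\mathbb ES_t)^{-\kappa/(2\kappa-1)}\qquad\text{for all }t\in[n].$$

*(b) If $\kappa\ge2$, the water-filling rule with $\gamma=1/n$ has $r(n)\le\sqrt{\ln N/(2n)}$ and $\mathbb ES_n\le Cn^{1-1/\kappa}(\ln n)^{5/2}$. This is the active rate up to logarithmic factors.*

The proof is in Appendix D. Both parts use the same learning rate and weight update, so the difference comes from the sampling rule alone. Part (a) is compatible with the steep slopes in the plots of CHE. The proof shows that $r(t)$ stays of order one until $t\approx1/\eta$, so the curve can then fall steeply for a while without crossing the passive one.

## 7 Discussion and outlook

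The function $4x(1-x)$ is intrinsic to the problem: it is the sampling rate that minimax regret requires under constant disagreement. The only first-order improvement available on the streams $\mathbb P_x$ comes from moving variance to later rounds, and the energy measures exactly how much this gains.

The results have limits. Theorem 2 has an additive error $o(n)$, so it does not identify sublinear label complexities. It needs $N\to\infty$, since $\sqrt{n\ln N/2}$ is not the minimax regret for fixed $N$. Against oblivious environments, we determine the optimal expected number of labels for a constant profile only within a factor of 3. Finally, Theorem 6(a) concerns the learning rate used by CHE, and Theorem 6(b) excludes $\kappa<2$ because of the floor $\eta/3$ in (2).

## References

Ayer, M., Brunk, H. D., Ewing, G. M., Reid, W. T., and Silverman, E. (1955). An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26.

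Castro, R. M., Hellström, F., and van Erven, T. (2023). Adaptive selective sampling for online prediction with experts. *NeurIPS*. arXiv:2302.08397.

Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., and Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM*, 44.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51.

Devanur, N. R. and Jain, K. (2012). Online matching with concave returns. *STOC*.

Helmbold, D. and Panizza, S. (1997). Some label efficient learning results. *COLT*.

van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. (2022). A regret-variance trade-off in online learning. *NeurIPS*. arXiv:2206.02656.

Huang, B., Salgia, S., and Zhao, Q. (2022). Disagreement-based active learning in online settings. *IEEE Transactions on Signal Processing*, 70. arXiv:1904.09056.

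Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Karimi, M. R., Gürel, N. M., Karlaš, B., Rausch, J., Zhang, C., and Krause, A. (2021). Online active model selection for pre-trained classifiers. *AISTATS*. arXiv:2010.09818.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97.

Ozel, O., Tutuncuoglu, K., Yang, J., Ulukus, S., and Yener, A. (2011). Transmission with energy harvesting nodes in fading wireless channels: optimal policies. *IEEE Journal on Selected Areas in Communications*, 29.

Yao, F., Demers, A., and Shenker, S. (1995). A scheduling model for reduced CPU energy. *FOCS*.

Zrnic, T. and Candès, E. J. (2024). Active statistical inference. *ICML*.

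## A Proofs of Theorem 1 and Proposition 1

Fix a forecaster, a profile $x$, and constants $K>0$ and $\delta\in(0,1/4)$. Put
$$g_{i,t}=2(f_{i,t}-x_t),\qquad\hat q_t=\mathbb P_x(Z_t=1\mid\mathcal H_{t-1}),\qquad\bar\theta=\sqrt{K\ln N/n}.$$
Take $n$ large enough that $\bar\theta\le1/4$ and $4n\bar\theta^4\le\delta\ln N$.

Let $\theta_t\in[0,\bar\theta]$ be a function of $\mathcal H_{t-1}$. The environment $\mathbb P_i$ draws the advice as under $\mathbb P_x$, and then sets $y_t=1$ with probability $(1+\theta_tg_{i,t})/2$. It is oblivious if the $\theta_t$ are deterministic. Let
$$\chi_t=\mathbf 1\Big\{\tfrac12\sum_{j\le t}\theta_j^2\sigma_j^2\hat q_j\le(1-4\delta)\ln N\Big\}.$$

**Lemma 2.** *With an error term that depends only on $n$, $N$, $K$ and $\delta$,*
$$\frac1N\sum_i\mathbb E_i[L_n-L_{i,n}]\ge\frac12\,\mathbb E_x\sum_t\chi_t\theta_t\sigma_t^2-o\big(\sqrt{n\ln N}\big).$$

*Proof.* The law of $(f_t,\hat y_t,Z_t)$ given $\mathcal H_{t-1}$ is the same under $\mathbb P_x$ and under every $\mathbb P_i$. With respect to this law, define
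$$\varphi_{i,t}=\mathbb E[(2\hat y_t-1)g_{i,t}\mid\mathcal H_{t-1}],\qquad\zeta_{i,t}=\mathbb E[Z_tg_{i,t}\mid\mathcal H_{t-1}].$$
The variables $g_{1,t},\dots,g_{N,t}$ are centered and orthogonal, with variance $\sigma_t^2\le1$. Bessel's inequality gives
$$\sum_i\varphi_{i,t}^2\le1,\qquad\sum_i\zeta_{i,t}^2\le1.\tag{9}$$
Since $(2f_{i,t}-1)g_{i,t}=|g_{i,t}|$ has mean $\sigma_t^2$, the conditional regret in round $t$ is
$$\mathbb E_i\big[\mathbf 1\{\hat y_t\ne y_t\}-\ell_{i,t}\mid\mathcal H_{t-1}\big]=\tfrac12\theta_t(\sigma_t^2-\varphi_{i,t})\ge0.\tag{10}$$

The sequence $\chi_t$ is predictable and nonincreasing. Replacing $\theta_t$ by $\chi_t\theta_t$ leaves the game unchanged while $\chi_t=1$, and makes (10) zero afterwards. This cannot increase the left side of the lemma, so we may assume $\chi_t=1$ for all $t$.

*Step 1: truncation.* The likelihood ratio of $\mathbb P_i$ to $\mathbb P_x$ on $\mathcal H_t$ is
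$$M_{i,t}=\prod_{j\le t}\big(1+Z_j\theta_j(2y_j-1)g_{i,j}\big).$$
Let $\rho=N^{-\delta}$, and let $\tau_i$ be the first $t$ with $M_{i,t}>\rho N$, or $\infty$ if there is none. Put
$$m_{i,t}=M_{i,t-1}\mathbf 1\{\tau_i\ge t\}/N\le\rho.$$
For any functions $\xi_i$ of $\mathcal H_{t-1}$,
$$\frac1N\sum_i\mathbb E_i\big[\mathbf 1\{\tau_i\ge t\}\xi_i\big]=\mathbb E_x\sum_im_{i,t}\xi_i.\tag{11}$$
In particular $\mathbb E_x\sum_im_{i,t}\le1$, so $\mathbb E_x\sum_im_{i,t}^2\le\rho$. By (9) and Cauchy–Schwarz,
$$\mathbb E_x\sum_im_{i,t}|\varphi_{i,t}|\le\sqrt\rho,\qquad\mathbb E_x\sum_im_{i,t}|\zeta_{i,t}|\le\sqrt\rho.\tag{12}$$

*Step 2: truncation is rare.* For $|z|\le1/2$, we have $|\ln(1\pm z)|\le2|z|$ and
$$\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z)\le z^2/2+z^4/4.$$
Apply these with $z=\theta_tg_{i,t}$, and use the identity $g_{i,t}^2=\sigma_t^2+2(1-2x_t)g_{i,t}$. Under $\mathbb P_i$ and given $\mathcal H_{t-1}$, the increment of $\ln M_{i,t}$ then has second moment at most $4\bar\theta^2$, and mean at most
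$$\tfrac12\theta_t^2\sigma_t^2\hat q_t+\bar\theta^2|\zeta_{i,t}|+4\bar\theta^4.$$
Summed over $t$, the first and third terms are at most $(1-3\delta)\ln N$.

If $\tau_i\le n$, then $\ln M_{i,\tau_i}>(1-\delta)\ln N$. So either $\bar\theta^2\sum_{t\le\tau_i}|\zeta_{i,t}|$ or the martingale part of $\ln M_{i,\tau_i}$ exceeds $\delta\ln N$. We bound the first event by Markov's inequality, using (11) and (12), and the second by Kolmogorov's maximal inequality. This gives
$$p:=\frac1N\sum_i\mathbb P_i(\tau_i\le n)\le\frac{K\sqrt\rho}{\delta}+\frac{4K}{\delta^2\ln N}=o(1).$$

*Step 3: the mixture is close to $\mathbb P_x$.* The process $\bar M_t=\frac1N\sum_iM_{i,t\wedge\tau_i}$ is a $\mathbb P_x$-martingale that starts at 1. Its increment $Z_t\theta_t(2y_t-1)\sum_im_{i,t}g_{i,t}$ has second moment at most $\bar\theta^2\rho$, by $Z_t\le1$ and orthogonality. Hence $\mathbb E_x|\bar M_t-1|\le\sqrt{K\rho\ln N}$. Moreover,
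$$\bar M_{t-1}-\sum_im_{i,t}=\frac1N\sum_iM_{i,\tau_i}\mathbf 1\{\tau_i<t\}$$
is nonnegative and has mean at most $p$. Therefore
$$\mathbb E_x\Big|1-\sum_im_{i,t}\Big|\le p+\sqrt{K\rho\ln N}.\tag{13}$$

*Step 4: conclusion.* By (10), we may discard the rounds after $\tau_i$. Then (11), (12) and (13) give
$$\begin{aligned}
\frac1N\sum_i\mathbb E_i[L_n-L_{i,n}]&\ge\frac12\sum_t\mathbb E_x\Big[\theta_t\sum_im_{i,t}(\sigma_t^2-\varphi_{i,t})\Big]\\
&\ge\frac12\,\mathbb E_x\sum_t\theta_t\sigma_t^2-\frac{n\bar\theta}2\Big(p+\sqrt{K\rho\ln N}+\sqrt\rho\Big).
\end{aligned}$$
Since $n\bar\theta=\sqrt{Kn\ln N}$, the lemma follows. ∎

*Proof of Theorem 1.* Let $V=\sum_t\sigma_t^2/(\bar q_t+\varepsilon)\le n/\varepsilon$, and fix $\delta\in(0,1/4)$. The environment $\mathbb P_x$ shows that $\mathcal R_n\ge0$. So if $V<\delta n$, the claimed bound holds with error $\sqrt{\delta n\ln N}$. Otherwise, take
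$$\theta_t=\sqrt{\frac{2(1-4\delta)\ln N}{V(\hat q_t+\varepsilon)(\bar q_t+\varepsilon)}},$$
which is admissible with $K=2/(\delta\varepsilon^2)$. Since $\hat q_t/(\hat q_t+\varepsilon)\le1$, every $\chi_t$ equals 1. By Jensen's inequality, $\mathbb E_x(\hat q_t+\varepsilon)^{-1/2}\ge(\bar q_t+\varepsilon)^{-1/2}$. Lemma 2 therefore gives
$$\mathcal R_n\ge\sqrt{(1-4\delta)V\ln N/2}-o\big(\sqrt{n\ln N}\big).$$
As $V\le n/\varepsilon$ and $\delta$ is arbitrary, the theorem follows. ∎

*Proof of Proposition 1.* Fix $u'>u$ and $0<\delta<\min\{s,1/4\}$, and let $m=(u's)^2n$. Use the deterministic sequence
$$\theta_t=\frac{\sqrt{2(1-4\delta)\ln N/m}}{\sigma_t+\delta},$$
which is admissible with $K=2/(u's\delta)^2$. On the event $G=\{\sum_t\hat q_t\le m\}$, every $\chi_t$ equals 1. Also $\sigma_t^2/(\sigma_t+\delta)\ge\sigma_t-\delta$. Dividing Lemma 2 by $\sqrt{n\ln N/2}$ gives
$$1+o(1)\ge\mathbb P_x(G)\,\sqrt{1-4\delta}\ \frac{s-\delta}{u's}.$$
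The martingale sum $S_n-\sum_t\hat q_t$ has variance at most $n$, so $\mathbb P_x(S_n\le u^2s^2n)\le\mathbb P_x(G)+o(1)$. Take the limit superior, and then let $\delta\downarrow0$ and $u'\downarrow u$. ∎

## B Proof of Theorem 2(b)

Let $\lambda=\lambda(\sigma)$ and $B_0=0$, and define
$$\tilde\pi_t=\max\{\sigma_t\lambda_t,n^{-1/4}\},\qquad\tilde b_t=d_t^2/\tilde\pi_t,\qquad B_t=\min\{B_{t-1}+\tilde b_t,\ t\},\qquad b_t=B_t-B_{t-1}.$$
If $b_t=\tilde b_t$, use $\pi_t=\tilde\pi_t$. Otherwise call the round *clipped*, and use $\pi_t=d_t^2/b_t$. In a clipped round $b_t=t-B_{t-1}\ge1$, so $\pi_t\le1$. On every play, $\sum_td_t^2/\pi_t=B_n\le n$, and Lemma 1 gives the regret bound.

In a clipped round, $\pi_t-\tilde\pi_t=\tilde\pi_t(\tilde b_t-b_t)/b_t\le\tilde b_t-b_t$. Sum this up to the last clipped round $T$, at which $B_T=T$. Using (7), we obtain
$$\sum_t\pi_t\le\mathcal E(\sigma)+n^{3/4}+\max_{0\le T\le n}\sum_{t\le T}(\tilde b_t-1).\tag{14}$$

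Consider a maximal block of rounds on which $\lambda$ is constant, starting at $T_0+1$. Since (5) is an equality at $T_0$, we have $\sum_{T_0<t\le T}\sigma_t\le(T-T_0)\lambda_T$ for each $T$ in the block. Adding over blocks gives $\sum_{t\le T}\sigma_t/\lambda_t\le T$ for all $T$. By (3),
$$\sum_{t\le T}\mathbb E_x[\tilde b_t\mid\mathcal H_{t-1}]\le T/c_\eta\le T+\eta n/2.$$
As $\tilde b_t\in[0,n^{1/4}]$, its conditional variance is at most $\sqrt n/4$. By Doob's $L^2$ inequality, the maximum in (14) has mean at most $\eta n/2+n^{3/4}$. Finally, $\mathbb E_xS_n\le\mathbb E_x\sum_t\pi_t+\eta n/3$. ∎

## C Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We first show by induction that $(h_{j,t})_{j\le t}$ is nonincreasing and satisfies (5) for $(d_1,\dots,d_t)$. Taking a maximum with $z_t$ preserves monotonicity. Heights only rise, and their total rises by $d_t$. This gives the inequalities in (5) and the equality at $T=t$.

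If $h_{T,t}>h_{T+1,t}$, then $h_{T,t}>z_t$, so columns $1,\dots,T$ were untouched in round $t$. Either $T=t-1$ or there was already a strict drop at $T$, so the equality at $T$ is inherited. Hence $(h_{j,n})_{j\le n}=\lambda(d)$.

The function $H$ is concave and increasing, with $H(0)=0$ and $H(1)=1$. In round $t$, the new column contributes $H(z_t)$ to $b_t$. The other columns receive a volume $d_t-z_t$, at heights at most $z_t$. Thus
$$b_t\ge H(z_t)+(d_t-z_t)H'(z_t)\ge H(d_t)\ge d_t,$$
and $\pi_t\le1$. Also $\sum_td_t^2/\pi_t=\sum_tb_t=\sum_jH(h_{j,n})\le n$, so Lemma 1 applies.

By Cauchy–Schwarz,
$$d_t^2\le b_t\sum_{j\le t}\int_{h_{j,t-1}}^{h_{j,t}}\frac{dh}{H'(h)}.$$
Since $1/H'(h)=(h+\gamma)\ln(1+1/\gamma)$, summing over $t$ gives
$$\sum_t\pi_t\le\ln(1+1/\gamma)\sum_j\big(\tfrac12h_{j,n}^2+\gamma h_{j,n}\big),$$
which is (8). ∎

*Proof of Theorem 5, upper bound.* By (3) and Doob's inequality, $\Delta=\max_{0\le T\le n}\sum_{t\le T}(d_t-\sigma_t)$ satisfies $\mathbb E_x\Delta\le\eta n+\sqrt n=o(n)$. By (6) and (7), $\mathcal E(d)\le\mathcal E(\sigma)+2\Delta$. If $\mathcal E(\sigma)\ge\beta n$, then (7) also gives $\sum_t\sigma_t\le\mathcal E(\sigma)/\sqrt\beta$. So (8) implies
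$$C(\beta)\le\ln(1+1/\gamma)\big(\tfrac12+\gamma/\sqrt\beta\big).$$
For the stated $\gamma$, this is $(\frac14+o(1))\ln(1/\beta)$.

*Lower bound.* Let $\beta$ be small, and suppose a minimax sequence has ratio at most $C$ for all large $n$. Put
$$\xi=1/\ln(1/\beta),\qquad k_0=\lceil\sqrt\beta\,n\rceil,\qquad k_1=\lfloor\xi n\rfloor,\qquad m=n-k_1.$$
For $k_0\le k\le k_1$, let the profile $x^{(k)}$ equal $1/2$ in rounds $m+1,\dots,m+k$ and 0 elsewhere. Its energy is $k^2/(m+k)$, which lies in $[\beta n,k^2/m]$.

Let $p_j=\bar q_{m+j}+\sqrt\beta$, computed under $x^{(k_1)}$. For $j\le k$, this value is the same under $x^{(k)}$. Thus, with $a=(C+1)/m$,
$$\sum_{j\le k}p_j\le Ck^2/m+\sqrt\beta\,k\le ak^2\qquad(k_0\le k\le k_1).$$

Let $e_j=ak_0$ for $j\le k_0$ and $e_j=a(2j-1)$ for $j>k_0$, so that $\sum_{j\le k}e_j=ak^2$ for $k\ge k_0$. The weights $e_j^{-2}$ are nonincreasing, and constant up to $k_0$. The identity in (6) therefore gives $\sum_{j\le k_1}(p_j-e_j)/e_j^2\le0$. By convexity, $1/p_j\ge1/e_j-(p_j-e_j)/e_j^2$. Hence
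$$\sum_{j\le k_1}\frac1{p_j}\ge\sum_{j\le k_1}\frac1{e_j}\ge\frac{m}{2(C+1)}\ln\frac{k_1+1}{k_0+1}.$$
Theorem 1 with $\varepsilon=\sqrt\beta$ bounds the left side by $n+o(n)$. It follows that
$$C+1\ge\frac{1-\xi}2\ln\frac{\xi}{\sqrt\beta}=\big(\tfrac14-o(1)\big)\ln(1/\beta).\qquad∎$$

## D Proof of Theorem 6

In this appendix, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. Expert $i$ has excess risk $\mu_i=|\vartheta_i-\frac12|^\kappa/\kappa$, and
$$t\,r(t)=\sum_{j=0}^{t-1}\langle\mathbb Ew_j,\mu\rangle.$$

*Proof of (a).* We show that the weights stay close to their noiseless counterparts. Define
$$\bar W_t=\frac1N\sum_ie^{-\eta t\mu_i},\qquad\bar w_{i,t}=\frac{e^{-\eta t\mu_i}}{N\bar W_t},\qquad m_t=\langle\bar w_t,\mu\rangle.$$

*Step 1: a recursion.* Put $D_t=\mathbb E[\ln W_t+\eta\tilde L_{i^*,t}]-\ln\bar W_t$. By unbiasedness, $\mathbb E\ln w_{i,t}=\ln\bar w_{i,t}-D_t$ for every $i$. Averaging over $\bar w_t$, and separately applying Jensen's inequality, gives
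$$D_t=\mathbb E\,\mathrm{KL}(\bar w_t\,\|\,w_t)\ge0,\qquad\mathbb Ew_{i,t}\ge e^{-D_t}\bar w_{i,t}.\tag{15}$$
Jensen's inequality also gives $\ln(\bar W_{t+1}/\bar W_t)\ge-\eta m_t$. With (1) and $\Gamma_{t+1}\le\eta/8$, we get
$$D_{t+1}\le D_t+\eta m_t(1-e^{-D_t})+\eta^2/8\le(1+\eta m_t)D_t+\eta^2/8.$$
For $t\ge1$, we have $1+\eta m_t\le\sum_i\bar w_{i,t}e^{\eta\mu_i}=\bar W_{t-1}/\bar W_t$. Since $D_0=0$, induction yields
$$D_{t+1}\le\frac{\eta^2}8\sum_{j=0}^t\frac{\bar W_j}{\bar W_t}.\tag{16}$$

*Step 2: the noiseless weights.* Let $\omega_t=(1+\eta t)^{-1/\kappa}$, and restrict to $t\le\eta^{-2}$. Then $N\omega_t\ge N\eta/2\to\infty$. Comparison with an integral gives $\bar W_t\le C\omega_t$.

Each of the two sets
$$I_t^\pm=\big\{i:\ \pm(\vartheta_i-\tfrac12)\in[\omega_t/4,\omega_t/2]\big\}$$
contains at least $N\omega_t/8$ experts, all with $\eta t\mu_i\le1$. Consequently $\bar W_t\ge c\,\omega_t$, both sets have $\bar w_t$-mass at least some constant $c_1>0$, and $m_t\ge c\,\omega_t^\kappa$.

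For $j\le t$, we have $\omega_j/\omega_t\le((t+1)/(j+1))^{1/\kappa}$. As $\kappa>1$, (16) gives $D_t\le C\eta^2t$. Choose $T=\lfloor c_0/\eta^2\rfloor\le n$, with the constant $c_0\le1$ so small that $D_t\le c_1^2/8$ for all $t\le T$.

*Step 3: labels and regret.* Since $\psi_a(0)=\psi_a'(0)=0$ and $\psi_a''(z)\ge a(1-a)e^{-z}$, we have $\psi_a(z)/z\ge a(1-a)\min\{1,z\}/3$. So $\Gamma_t\le\eta/8$ forces $q_t\ge\frac83A_t(1-A_t)$ whenever $A_t(1-A_t)>3\eta/8$.

Let $t<T$. By (15) and Pinsker's inequality, the expected total variation distance between $w_t$ and $\bar w_t$ is at most $c_1/4$. By Markov's inequality, with probability at least $1/2$, both sets $I_t^\pm$ have $w_t$-mass at least $c_1/2$. Independently, $|X_{t+1}-\frac12|<\omega_t/4$ with probability $\omega_t/2$. When both events occur, $A_{t+1}(1-A_{t+1})\ge c_1^2/4$. Thus $\mathbb Eq_{t+1}\ge c\,\omega_t$ for large $n$.

By (15), we also have $\langle\mathbb Ew_t,\mu\rangle\ge c/(1+\eta t)$. Summing these bounds gives, for $1\le t\le T$,
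$$\mathbb ES_t\ge c\,t\,\omega_t,\qquad r(t)\ge c\,\frac{\ln(1+\eta t)}{\eta t}\ge c\,\omega_t^\kappa.\tag{17}$$

*Step 4: conclusion.* For $1\le t\le T$, (17) and $\eta t\le\sqrt t$ give
$$r(t)^{2-1/\kappa}\,\mathbb ES_t\ge\frac{c\,t}{(1+\eta t)^2}\ge\frac c4.$$
For $T\le t\le n$, use (17) at time $T$ and the monotonicity of $\mathbb ES_t$ and $t\,r(t)$:
$$\mathbb ES_t\ge c\,\eta^{-2+1/\kappa},\qquad r(t)\ge c\,\frac{\ln(1+\eta T)}{\eta n}\ge c\,\eta.$$
The last step uses $\eta^2n=8\ln N\le C\ln(1+\eta T)$. Again $r(t)^{2-1/\kappa}\,\mathbb ES_t\ge c$, and the first inequality is the stated bound on $\mathbb ES_n$. ∎

*Proof of (b).* The bound on $r(n)$ follows from Theorem 4. For the labels, we bound disagreement by regret, as Karimi et al. (2021) do under a gap condition.

Let $A_t(u)=\sum_iw_{i,t-1}\mathbf 1\{u\ge\vartheta_i\}$. Then
$$\langle w_{t-1},\mu\rangle\ge\int_0^1A_t(u)(1-A_t(u))\,\big|u-\tfrac12\big|^{\kappa-1}du.$$
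Put $e_t=\mathbb E[d_t\mid\mathcal H_{t-1}]$ and $\omega=n^{-1/(2\kappa)}$. For $\kappa\ge2$, the integral of $|u-\frac12|^{1-\kappa}$ over $\{u\in[0,1]:|u-\frac12|>\omega\}$ is at most $C\omega^{2-\kappa}\ln n$. Cauchy–Schwarz on this set gives
$$e_t\le2\omega+C\sqrt{\langle w_{t-1},\mu\rangle\,\omega^{2-\kappa}\ln n}.$$
Squaring, summing and using the regret bound yields $\mathbb E\sum_te_t^2\le Cn^{1-1/\kappa}(\ln n)^{3/2}$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/n$,
$$\sum_{t\le T}(d_t-e_t)\le\sqrt{T\ln n}\le\sum_{t\le T}\sqrt{(\ln n)/t}\qquad\text{for all }T.$$
On this event, (6) and (7) with $\lambda=\lambda(d)$ give $\mathcal E(d)\le\sum_t\lambda_t\big(e_t+\sqrt{(\ln n)/t}\big)$. By Cauchy–Schwarz,
$$\mathcal E(d)\le2\sum_te_t^2+2(1+\ln n)\ln n.$$
Off this event, $\mathcal E(d)\le n$. Finally, (2) and (8) give
$$\mathbb ES_n\le\ln(1+n)\big(\tfrac12\,\mathbb E\,\mathcal E(d)+1\big)+\eta n/3\le Cn^{1-1/\kappa}(\ln n)^{5/2},$$
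where the term $\eta n=O(\sqrt{n\ln n})$ is absorbed because $\kappa\ge2$. ∎
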